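\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Fully Scalable $2$-Approximation for $k$-Center\\ in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $k$-center problem, $n$ points of a metric space must be covered by $k$ balls of the smallest possible radius. A MapReduce algorithm is \textit{fully scalable} if it runs on machines of memory $n^\sigma$ for every constant $\sigma>0$, however large $k$ is. The best approximation factor known for such algorithms is $2+\epsilon$. It holds in low-dimensional Euclidean spaces, and needs superlinear total memory that grows with $1/\epsilon$.

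We give a randomized fully scalable algorithm with approximation factor exactly $2$, a constant number of rounds and $O(n)$ total memory. It works in every metric whose doubling dimension is at most $c\,\sigma\log n/\log\log n$, where $c>0$ is an absolute constant. Within this range, the bounds on rounds and total memory do not depend on the dimension, on $k$, or on the spread of the points. The main step computes an exact maximal independent set of a disk graph. Doing this in a constant number of fully scalable rounds was posed as an open problem even in the plane.

We also prove that $2$ is the threshold. Under the one-versus-two cycles conjecture, no smaller factor can be reached in $o(\log n)$ rounds, even in constant doubling dimension and with unlimited local computation.
\end{abstract}

\section{Introduction}
A coreset is a small part of a point set that can stand in for the whole set in an optimization problem. In MapReduce, the usual way of using coresets is to let each of $L$ machines summarize its own points, and to solve the problem on the union of the summaries. Summaries that can be combined in this way are called composable \cite{composable}.

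\textit{Metric $k$-center} has sequential $2$-approximations by farthest-point traversal \cite{gonzalez} and by parametric pruning \cite{hs}. Any smaller factor is NP-hard already in the plane with the Manhattan distance, because dominating set is NP-hard in grid graphs \cite{ccj}.

Composable coresets give factor $4$ in two rounds in general metrics \cite{malkomes}. For doubling dimension $b$, Aghamolaei and Ghodsi \cite{source} obtained factor $2+\epsilon$ from a composable coreset of size $(8/\epsilon)^{2b}kL$. Ceccarello, Pietracaprina and Pucci \cite{cpp} reached the same factor using farthest-point traversal. Later algorithms for general metrics have factors $2+\epsilon$ \cite{hz} and $2$ \cite{ag23}. All of these place at least $k$ points on one machine.

\textit{Fully scalable} algorithms avoid this requirement. The first ones for $k$-center used more than $k$ centers, with super-constant factors and round complexities \cite{befm,ccm}. The closest result to ours is by Czumaj, Gao, Ghaffari and Jiang \cite{cggj}. In $\mathbb{R}^D$, with local memory $m\geq (D/\epsilon)^{\Omega(D)}\operatorname{polylog} n$, they find a $(2+\epsilon)$-approximation in $O(\log_m n)$ rounds, using total memory $n(D/\epsilon)^{O(D)}\operatorname{polylog} n$. This is still reported as the best fully scalable factor with $k$ centers in \cite{cjjlw}. Their algorithm finds an approximate version of a maximal independent set. They ask for a constant-round algorithm for the exact version, even for $D=2$.

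In doubling metrics, fully scalable algorithms are known for spanning trees \cite{anoy}, well-separated pair decompositions \cite{os}, and consistent hashing \cite{bfoss}. The last of these takes $O(b/\sigma^3)$ rounds on inputs of polynomial spread, and gives approximations for facility location and bicriteria approximations for $k$-median and $k$-means.

\subsection*{Warm-Up}
Let $r^*$ be the optimal radius. The algorithms of \cite{source,cpp,cggj} first move every point to a representative at distance $O(\epsilon r^*)$. A cluster can have $(1/\epsilon)^{\Omega(b)}$ representatives, and they must fit in one machine. So, factor $2$ does not follow by making $\epsilon$ small.

We do not move any point. Fix a threshold $t$, scan the points in a random order, and keep a point if it is farther than $t$ from all points kept before it. With high probability, the fate of a point depends only on the points within distance $t\cdot\operatorname{polylog} n$ from it. We cover the input by overlapping sets of total size $O(n)$, so that each such neighborhood lies inside one set. Each set either has few points or has a small radius. A set of the first kind is scanned on one machine. In a set of the second kind only a few points are kept, so the scan can be done in a few large batches.

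It remains to find the right threshold exactly. Linear memory does not allow a separate cover for each guess. We therefore estimate $r^*$ without guessing, build one cover, and run a parametric search on it.

\subsection*{Contributions}
Let the memory of each machine be $m\geq\lceil\log_2 n\rceil^{130b}$. We give a $2$-approximation for $k$-center, for any $k$, in $O(\log_m^4 n)$ rounds and $O(n)$ total memory (Theorem~\ref{thm:main}). The hidden constants are absolute. For $m=n^\sigma$ this is $O(1/\sigma^4)$ rounds, for all $b\leq c\,\sigma\log n/\log\log n$.

Compared with \cite{source,cpp}, the $\epsilon$ disappears and the local memory no longer depends on $k$. Compared with \cite{cggj}, we improve the factor, the total memory and the class of metrics. On the other hand, our algorithm is randomized, unlike those of \cite{source,cpp}, and its number of rounds has a worse dependence on $\sigma$ than that of \cite{cggj}. Table~\ref{table:results} lists the results.

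\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|c|l|}
\hline
Conditions & Approx. & Local memory & Total memory & Reference\\
\hline
Doubling metrics & $2+\epsilon$ & $\sqrt{nk}\,(2/\epsilon)^{O(b)}$ & $O(n)$ & \cite{source,cpp}\\
$\mathbb{R}^D$, low dimension & $2+\epsilon$ & $n^\sigma$ & $\tilde O(n)(2D/\epsilon)^{O(D)}$ & \cite{cggj}\\
$b\leq c\,\sigma\log n/\log\log n$ & $2$ & $n^\sigma$ & $O(n)$ & Theorem~\ref{thm:main}\\
\hline
Impossible: &&&&\\
$b=O(1)$ (conditional) & $<2$ & $n^\sigma$ & $n^{O(1)}$ & Theorem~\ref{thm:cycle}\\
$b\geq\sigma\log_2 n+\omega(1)$ (oracle) & any & $n^\sigma$ & $O(n)$ & Theorem~\ref{thm:dimension}\\
\hline
\end{tabular}
\caption{$k$-Center in a constant number of MapReduce rounds, for a constant $\sigma\in(0,1)$.}
\label{table:results}
\end{table}

Theorem~\ref{thm:mis} computes an exact maximal independent set in $O(\log_m^2n)$ rounds, which answers the question of \cite{cggj}. Theorem~\ref{thm:cycle} shows that the factor $2$ is conditionally optimal for a reason unrelated to NP-hardness. Theorem~\ref{thm:dimension} shows that our range of dimensions is optimal up to a factor $O(\log\log n)$.

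Several ingredients are borrowed. Splitting a doubling metric at a smallest heavy ball comes from Har-Peled and Mendel \cite{hm}, and Oh and Shin \cite{os} carry it out on a sample in MapReduce. We combine it with region growing \cite{ap}, and copy the points of a thin ring to both sides, as is done with ring separators \cite{im}. The locality of the random greedy scan is due to Blelloch, Fineman and Shun \cite{bfs}, with a tight bound in \cite{fn}. Processing the scan by prefixes appears in \cite{bfs,ggkmr}. Czumaj et al.\ \cite{cggj} use local simulation on replicated neighborhoods, and also local minima of a random order, for $k$-center. Parametric search is due to Megiddo \cite{megiddo}. We prove the versions of these tools that we need.

\section{Preliminaries}
This section fixes the model and the parameters, and recalls the argument behind parametric pruning.

\subsection{Definitions}
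The input is a set $P$ of $n\geq3$ points in a metric space with distance $d(\cdot,\cdot)$. The closed ball of radius $r$ around $x$ is $B(x,r)$.

\begin{definition}[$k$-Center]
Given $1\leq k<n$, find $C\subset P$ with $|C|\leq k$ whose radius $\max_{p\in P}\min_{c\in C}d(p,c)$ is minimum. The optimal radius is denoted by $r^*$.
\end{definition}

\begin{definition}[Doubling Dimension]
A metric has doubling dimension at most $b$ if, for every $r>0$, each ball of radius $2r$ lies in the union of at most $2^b$ balls of radius $r$. We assume $b\geq 1$.
\end{definition}

Applying this definition $\lceil\log_2(2r/t)\rceil$ times gives the following standard bound.

\begin{lemma}\label{lem:packing}
For $0<t\leq 2r$, a subset of a ball of radius $r$ can be partitioned into at most $(4r/t)^b$ parts of diameter at most $t$.
\end{lemma}

\begin{definition}[MapReduce Model]
There are $O(n/m)$ machines with $O(m)$ words each, and the input is divided among them arbitrarily. In a round, each machine computes locally, then sends and receives $O(m)$ words. A point, a distance, or a string of $O(\log n)$ bits takes $O(1)$ words. A machine can evaluate the distance between two points that it holds. The output may be distributed.
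\end{definition}

This is also called the MPC model. If a point needs more words, as in $\mathbb{R}^D$, memory is counted in points. Throughout Sections~\ref{sec:cover}--\ref{sec:main}, we set
\[
\ell=\lceil\log_2 n\rceil,\qquad \lambda=\log_m n,\qquad\text{and assume}\qquad \ell^{130b}\leq m<n .
\]
If $m\geq n$, one machine can run a sequential algorithm. Let $q$ be the largest power of two with $q^{10}\leq m$. The assumption implies
\begin{equation}\label{eq:q}
\ell>1000,\qquad q\geq \ell^{12b},\qquad \log_q n=O(\lambda).
\end{equation}
The algorithms use $\ell$ and $q$, and do not need to know $b$. An event holds \textit{with high probability} (w.h.p.) if it fails with probability $O(n^{-5})$. By \eqref{eq:q} we have $2^{-\ell^2}\leq n^{-1000}$, which covers all our union bounds. An execution that would exceed its memory or round bound is aborted and counts as a failure.

Sorting and prefix sums on $O(n)$ records take $O(\lambda)$ rounds \cite{goodrich,gsz}. With them, a family of sets of total size $O(n)$ can be stored so that each set of size at most $m$ is on one machine, and each larger set $X$ has its own group of $O(|X|/m)$ machines. One machine of a group is its \textit{leader}. Along a $q$-ary tree on a group, or on all machines, $O(\lambda)$ rounds suffice to broadcast $O(q^9)$ words, to collect $O(q^9)$ words in total, or to take coordinatewise sums or minima of vectors of length $O(q^9)$.

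A random order on $P$ is given by independent uniform \textit{labels} in $[0,1)$. Labels are only compared with each other and with multiples of $2^{-\ell}$. Their first $10\ell$ bits decide all these comparisons w.h.p., so only these bits are stored.

\subsection{Parametric Pruning}
The \textit{disk graph} $G_t$ joins two points of $P$ if their distance is at most $t$. A maximal independent set of $G_t$ covers $P$ with radius $t$. Parametric pruning \cite{hs} rests on the next lemma.

\begin{lemma}\label{lem:pruning}
If $k+1$ points of $P$ have pairwise distances at least $t$, then $t\leq 2r^*$. A maximal independent set of $G_t$ has at most $k$ points if $t\geq 2r^*$, and more than $k$ points if $t<r^*$.
\end{lemma}
\begin{proof}
Among any $k+1$ points, two share an optimal center and are at distance at most $2r^*$. This proves the first two claims. The third holds because the set covers $P$ with radius $t$.
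\end{proof}

\section{A Linear-Size Cover for Doubling Metrics}\label{sec:cover}
Given a margin $h\geq0$, we cover $P$ by sets that together contain the $h$-neighborhood of every point in one piece. The sets are the leaves of a tree, which we call the \textit{cover tree with margin $h$}. The case $h=0$ is used in Section~\ref{sec:estimate}.

\subsection{Algorithm}
The root of the tree is $P$. A node is a leaf if it has at most $m$ points or if it is marked \textit{narrow}. Every other node is split by Algorithm~\ref{alg:split}.

\begin{algorithm}[H]
\caption{Splitting a Node}
\label{alg:split}
\begin{algorithmic}[1]
\Require{A set $X\subseteq P$ with $|X|>m$, a margin $h\geq0$}
\Ensure{Children $X_1,\ldots,X_{J+1}$}
\State Draw a list $S$ of $q^9$ independent uniform samples from $X$.
\State Let $\mu(A)$ be the fraction of the samples that lie in $A$. Set $R_1\gets X$, $j\gets1$.
\While{$\mu(R_j)>1/q$}
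\State Among all $x_j\in S\cap R_j$ and $s_j\geq0$ with $\mu(R_j\cap B(x_j,s_j))\geq q^{-2}$, minimize $s_j$.
\State $w_j\gets\max\{h,\ s_j/(2\ell^2)\}$
\State Choose $\rho_j\in\{s_j+(2i+1)w_j : 0\leq i<\ell^2\}$ such that
\[
\mu(R_j\cap B(x_j,\rho_j+w_j))\leq(1+1/\ell)\,\mu(R_j\cap B(x_j,\rho_j-w_j)).
\]
\State $X_j\gets R_j\cap B(x_j,\rho_j+w_j)$. Mark $X_j$ as narrow if $w_j=h$.
\State $R_{j+1}\gets R_j\setminus B(x_j,\rho_j-w_j)$, \ $j\gets j+1$
\EndWhile
\State $J\gets j-1$, \ $X_{J+1}\gets R_{J+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{lemma}\label{lem:split}
A suitable $\rho_j$ always exists, $J\leq q^2$, and $\rho_j+w_j\leq4\ell^2w_j$ for all $j\leq J$. With probability at least $1-2^{-\ell^2}$, the following also hold:
\begin{enumerate}
\item[(a)] $w_j>0$ for all $j\leq J$;
\item[(b)] every child that is not narrow has at most $2|X|/q$ points;
\item[(c)] $\sum_{j=1}^{J+1}|X_j|\leq(1+2/\ell)|X|$.
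\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $\mu(R_j\cap B(x_j,s_j+2iw_j))$, for $i=0,\ldots,\ell^2$, lie between $q^{-2}$ and $1$. Since $(1+1/\ell)^{\ell^2}\geq2^\ell>q^2$, two consecutive ones have ratio at most $1+1/\ell$. So $\rho_j$ exists. Each iteration removes mass at least $q^{-2}$ from $R_j$, so $J\leq q^2$. Also, $\rho_j+w_j\leq s_j+2\ell^2w_j\leq4\ell^2w_j$.

Consider the sets $(X\cap B_0)\setminus(B_1\cup\cdots\cup B_i)$, where $0\leq i\leq q^2$ and $B_0,\ldots,B_i$ are balls centered in $X$. This family does not depend on $S$. It contains all single points of $X$ and all possible children. Balls centered in $X$ cut out at most $n^2$ subsets of $X$, so the family has at most $(n^2+1)^{q^2+1}\leq2^{5\ell q^2}$ members. By Hoeffding's inequality, all its members $A$ satisfy
\begin{equation}\label{eq:sample}
\bigl|\mu(A)-|A|/|X|\bigr|\leq q^{-3},
\end{equation}
except with probability $2^{5\ell q^2}\cdot2e^{-2q^3}\leq2^{-\ell^2}$. Assume \eqref{eq:sample}.

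(a) A single point has mass at most $1/m+q^{-3}<q^{-2}$. So $s_j>0$, and hence $w_j>0$.

(b) The stopping rule gives $\mu(X_{J+1})\leq1/q$. If $j\leq J$ and $X_j$ is not narrow, then $w_j=s_j/(2\ell^2)$ and $X_j\subseteq B(x_j,2s_j)$. By Lemma~\ref{lem:packing}, $X_j$ splits into at most $16^b$ parts of diameter at most $s_j/2$. A part that contains a sample $x$ lies in $R_j\cap B(x,s_j/2)$, so its mass is less than $q^{-2}$ by the minimality of $s_j$. Thus $\mu(X_j)\leq16^bq^{-2}\leq1/q$. In both cases, \eqref{eq:sample} gives the claim.

(c) For $j\leq J$ we have $\mu(X_j)\leq(1+1/\ell)\mu(R_j\setminus R_{j+1})$. The sets $R_j\setminus R_{j+1}$ and $X_{J+1}$ partition $X$. Therefore
\[
\sum_{j=1}^{J+1}|X_j|/|X|\leq1+1/\ell+(q^2+1)q^{-3}\leq1+2/\ell.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cover}
W.h.p., the cover tree with margin $h$ has height at most $\ell$, is built in $O(\lambda^2)$ rounds with $O(n)$ total memory, and has the following properties:
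\begin{enumerate}
\item[(a)] The total size of the leaves is at most $8n$.
\item[(b)] A leaf with more than $m$ points lies in a ball of radius $4\ell^2h$. For $h=0$, there is no such leaf.
\item[(c)] Each $p\in P$ is assigned to one leaf, its \textit{home}, which contains $P\cap B(p,h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose Lemma~\ref{lem:split} holds at each split. An internal node at depth $i$ has at most $n(2/q)^i$ points, so the height is at most $1+\log_{q/2}n$. This is $O(\lambda)$ and at most $\ell$. After any number of levels, the current leaves have total size at most $(1+2/\ell)^\ell n\leq8n$. In particular there are at most $8n\ell$ splits, and a union bound justifies the supposition. This proves (a). Part (b) follows from $\rho_j+w_j\leq4\ell^2w_j$ and Lemma~\ref{lem:split}(a).

For (c), move $p$ down from the root. At a node $X$, go to the first child $X_j$, $j\leq J$, with $d(p,x_j)\leq\rho_j$, or to $X_{J+1}$ if there is none. Let $X_j$ be the chosen child and let $y\in X\cap B(p,h)$. For each $i<j$ we have $d(y,x_i)>\rho_i-h\geq\rho_i-w_i$, so $y\in R_j$. If $j\leq J$, then also $d(y,x_j)\leq\rho_j+w_j$. Hence $y\in X_j$, and (c) follows by induction.

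All nodes of a level are split in parallel in $O(\lambda)$ rounds. The leader of $X$ broadcasts $q^9$ random positions and collects the points stored there. It runs the loop using only these samples, and broadcasts the triples $(x_j,\rho_j,w_j)$. From the triples, a machine can tell which children contain each of its points. A point has between $1$ and $q^2+1$ copies. Before creating the copies, we use prefix sums of these counts to redistribute the points of $X$ inside its group, so that each machine creates $O(m)$ copies. This is possible by Lemma~\ref{lem:split}(c). The copies are then sorted by child. A flag marks the copy of $p$ that is on the path to its home.
\end{proof}

\section{A Maximal Independent Set for Disk Graphs}\label{sec:mis}
Give each point $p$ a random label $\pi(p)$. For $X\subseteq P$, the \textit{greedy set} $I_t(X)$ is obtained by scanning $X$ in increasing order of labels, and keeping a point if it is farther than $t$ from all points already kept. It is a maximal independent set of $G_t[X]$. We compute $I_t(P)$ exactly, for many values of $t$ at once.

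\subsection{Algorithm}
Fix a cover tree with margin $h>0$ that satisfies Theorem~\ref{thm:cover}. All copies of a point carry the same label. The construction of the tree does not read the labels, so they are independent of it. A threshold $t$ is \textit{admissible} if
\[
h/(40\ell^8)\leq t\leq h/\ell^4 .
\]
Let $\tau_0=0$ and $\tau_i=\min\{1,2^{-\ell}q^{i-1}\}$ for $i\geq1$. The first index $g$ with $\tau_g=1$ is $O(\lambda)$.

\begin{algorithm}[H]
\caption{Greedy Set of the Disk Graph}
\label{alg:mis}
\begin{algorithmic}[1]
\Require{The labeled leaves of the cover tree, an admissible threshold $t$}
\Ensure{$I_t(P)$}
\State For each leaf $X$ with $|X|\leq m$, compute $A_X\gets I_t(X)$ on its machine.\label{line:small}
\For{each leaf $X$ with $|X|>m$, in parallel}
\State $A_X\gets\emptyset$
\For{$i=1,\ldots,g$}
\State $Y\gets\{p\in X:\ \tau_{i-1}\leq\pi(p)<\tau_i,\ d(p,a)>t\text{ for all }a\in A_X\}$\label{line:filter}
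\State The leader collects $Y$, adds $I_t(Y)$ to $A_X$, and broadcasts $A_X$.\label{line:leader}
\EndFor
\EndFor
\State \Return the points $p$ such that $p\in A_X$, where $X$ is the home of $p$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
For fixed $X$ and $t$, let $U(\tau)$ be the set of points of $X$ that are farther than $t$ from every point of $I_t(X)$ with label below $\tau$. The set $U(\tau)$ is determined by which points have labels below $\tau$ and by the values of those labels. Conditioned on this information, the labels in $U(\tau)$ are independent and uniform in $[\tau,1)$. The next two lemmas follow the analysis of \cite{bfs}.

\begin{lemma}\label{lem:residual}
Fix $X$, $t$, and $\tau\in\{2^{-1},\ldots,2^{-\ell}\}$. With probability at least $1-ne^{-\ell^2}$, all degrees in $G_t[U(\tau)]$ are less than $\ell^2/\tau$.
\end{lemma}
\begin{proof}
The part of $I_t(X)$ with labels below $\tau$ has the same distribution as the result of the following process. Scan $X$ in a uniformly random order. At a point with no kept neighbor, toss a coin with success probability $\tau$, and keep the point on success.

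Suppose $v$ ends in $U(\tau)$ with at least $\Delta=\ell^2/\tau$ neighbors in $U(\tau)$. A coin was tossed at each of these neighbors, and no toss at any neighbor of $v$ succeeded. So the first $\Delta$ tosses at neighbors of $v$ all failed. This has probability at most $(1-\tau)^\Delta\leq e^{-\ell^2}$. Take a union bound over $v$.
\end{proof}

\begin{lemma}\label{lem:local}
W.h.p., the following holds for all $t>0$, all $p\in P$, and all $X$ with $P\cap B(p,\ell^4t)\subseteq X\subseteq P$: the point $p$ is in $I_t(X)$ if and only if it is in $I_t(P)$.
\end{lemma}
\begin{proof}
Consider the parallel form of the scan. Initially all points are undecided. In a step, each undecided point whose label is smaller than those of all its undecided neighbors is accepted, and its neighbors are rejected. When a point is accepted, all its neighbors with smaller labels were rejected earlier. By induction, accepted points are in the greedy set and rejected points are not.

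Run this process on $G_t$, and let $z=12\ell^2$. Suppose all points with labels below $\tau$ are decided, where $\tau\in\{2^{-\ell},\ldots,2^{-1}\}$. Then all undecided points are in $U(\tau)$, taken with respect to $P$. A point that stays undecided in a step had an undecided neighbor of smaller label at the start of that step. So, if a point with label below $2\tau$ is undecided after $z$ more steps, then $G_t[U(\tau)]$ has a path on $z$ vertices whose labels are decreasing and below $2\tau$.

Condition on the labels below $\tau$, and assume the degree bound of Lemma~\ref{lem:residual}. There are at most $n(\ell^2/\tau)^z$ paths on $z$ vertices. A label in $U(\tau)$ is below $2\tau$ with probability $\tau/(1-\tau)\leq2\tau$. So a path as above exists with probability at most
\[
n\,(\ell^2/\tau)^z\,(2\tau)^z/z!\ \leq\ n\,(2e\ell^2/z)^z\ \leq\ n2^{-z}.
\]
In the same way, the points with labels below $2^{-\ell}$ are decided in the first $z$ steps, except with probability $n^z2^{-\ell z}/z!\leq2^{-z}$. There are at most $n^2$ different graphs $G_t$. Hence, w.h.p., the process ends on all of them within $T=(\ell+1)z\leq\ell^4/2$ steps.

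The state of a point after a step depends only on the previous states and the labels within two edges of it. All points within $2T$ edges of $p$ lie in $B(p,\ell^4t)$, and thus in $X$. So $p$ has the same state after $T$ steps in $G_t[X]$ as in $G_t$. It is decided in $G_t$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:batch}
W.h.p., the labels have the following property. For every list of at most $q$ admissible thresholds, Algorithm~\ref{alg:mis} is correct for each threshold $t$ in the list, and all the sizes $|I_t(P)|$ can be computed together in $O(\lambda^2)$ rounds with $O(n)$ total memory. For a single threshold, the set $I_t(P)$ is obtained within the same bounds.
\end{lemma}
\begin{proof}
By induction, after iteration $i$ the set $A_X$ consists of the points of $I_t(X)$ with labels below $\tau_i$. So $A_X=I_t(X)$ at the end, for every leaf. Since $h\geq\ell^4t$, correctness follows from Theorem~\ref{thm:cover}(c) and Lemma~\ref{lem:local}.

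Let $X$ be a leaf with $|X|>m$, and let $t$ be admissible. By Theorem~\ref{thm:cover}(b), Lemma~\ref{lem:packing} and \eqref{eq:q}, $X$ is a union of at most
\[
(16\ell^2h/t)^b\leq(640\ell^{10})^b\leq q
\]
cliques of $G_t$. Hence $|A_X|\leq q$.

Next we bound $|Y|$. For $i=1$, it is binomial with mean at most $1$. For $i\geq2$, put $\tau=\tau_{i-1}$. Then $Y$ is the part of $U(\tau)$ with labels below $\tau_i$. Under the degree bound of Lemma~\ref{lem:residual}, each clique has at most $\ell^2/\tau$ points in $U(\tau)$, so $|U(\tau)|\leq q\ell^2/\tau$. Conditioned on the labels below $\tau$, each point of $U(\tau)$ is in $Y$ independently with probability $(\tau_i-\tau)/(1-\tau)\leq\tau_i\leq q\tau$. So $|Y|$ is binomial with mean at most $q^2\ell^2\leq q^3/6$. In both cases, the Chernoff bound gives $|Y|\leq q^3$, except with probability $2^{-q^3}$. We take a union bound over the leaves, the iterations, and the at most $n^2$ graphs $G_t$. The resulting event does not depend on the list, so the list may be chosen adaptively.

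The thresholds of a list share one stored copy of the leaves. A machine that holds small leaves treats the thresholds one after another, and keeps one counter for each. For a large leaf, an iteration for all thresholds together collects at most $q^4$ records and broadcasts at most $q^2$ records. This takes $O(\lambda)$ rounds, and there are $g=O(\lambda)$ iterations. Finally, for each threshold, we add up over the leaves $X$ the number of points of $A_X$ whose home is $X$.
\end{proof}

The \textit{dual clustering} problem asks for the smallest subset of $P$ that covers $P$ with a given radius $t$.

\begin{theorem}\label{thm:mis}
Given $t>0$, a maximal independent set of $G_t$ can be computed w.h.p.\ in $O(\log_m^2n)$ rounds with $O(n)$ total memory. It is a $2^b$-approximation for dual clustering with radius $t$.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:cover} with $h=\ell^4t$, and then Lemma~\ref{lem:batch}. Each ball of an optimal dual clustering is covered by at most $2^b$ balls of radius $t/2$. Each of these contains at most one point of an independent set.
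\end{proof}

\section{A Rough Estimate of the Optimal Radius}\label{sec:estimate}
One cover tree serves all thresholds within a factor $40\ell^4$ of each other. In this section we find such a range around $r^*$, with no assumption on the spread.

\subsection{Algorithm}
Let $\prec$ be a random order on $P$, independent of $\pi$. Define
\[
a(p)=\min\{d(p,y):y\in P,\ y\prec p\},
\]
where the minimum of the empty set is $\infty$. Algorithm~\ref{alg:estimate} approximates all these values by sending a \textit{query} for each point down a cover tree.

\begin{algorithm}[H]
\caption{Estimating the Radius}
\label{alg:estimate}
\begin{algorithmic}[1]
\Require{A point set $P$, an integer $k$}
\Ensure{Thresholds $t^-$ and $t^+$}
\State Build the cover tree with margin $0$. At each split, let $f_j$ be the $\prec$-first point of $X_j$, $j\leq J$.
\For{each query $p\in P$, in parallel, starting at the root}
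\While{the current node is not a leaf}
\State Record $d(p,f_j)$ for all $j\leq J$ with $f_j\prec p$.
\State Go to the first $X_j$, $j\leq J$, with $d(p,x_j)\leq\rho_j$ and $f_j\prec p$, or else to $X_{J+1}$.
\EndWhile
\State Record $d(p,y)$ for all points $y\prec p$ of the leaf.
\State $\tilde a(p)\gets$ the smallest recorded value.
\EndFor
\State $u\gets$ the $(k+1)$-th largest of the $n$ values $\tilde a(p)$.
\State \Return $t^-=u/(20\ell^2)$ and $t^+=2\ell^2u$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
The first lemma uses the known fact that every vertex of a graph is a few edges away from a local minimum of a random order; see \cite{cggj}.

\begin{lemma}\label{lem:order}
Let $a^*$ be the $(k+1)$-th largest of the $n$ values $a(p)$. W.h.p., $a^*/2\leq r^*\leq\ell^2a^*$.
\end{lemma}
\begin{proof}
Take $k+1$ points with $a(p)\geq a^*$. For any two of them, the value of the later one shows that their distance is at least $a^*$. Lemma~\ref{lem:pruning} gives $a^*\leq2r^*$.

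Fix $p$ and $t$. Let $N_i$ be the set of points within $i$ edges of $p$ in $G_t$, and let $y_i$ be its first point. The event $y_{i+1}\neq y_i$ has probability $1-|N_i|/|N_{i+1}|\leq\ln(|N_{i+1}|/|N_i|)$. It is independent of the relative order of $N_i$, which determines all the earlier events. So these events are independent, and their probabilities sum to at most $\ln n$. By the inequality of arithmetic and geometric means, the events for $i=0,\ldots,\ell^2-1$ all occur with probability at most $(\ln n/\ell^2)^{\ell^2}\leq2^{-\ell^2}$.

If $y_{i+1}=y_i$, then $y_i$ precedes all its neighbors, so $a(y_i)>t$. Take a union bound over $p$ and the graphs $G_t$. W.h.p., for every $t$, the set $\{y:a(y)>t\}$ covers $P$ with radius $\ell^2t$. For $t=a^*$ this set has at most $k$ points.
\end{proof}

\begin{lemma}\label{lem:query}
Every point $p$ satisfies $a(p)\leq\tilde a(p)\leq9\ell^2a(p)$.
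\end{lemma}
\begin{proof}
Only distances to earlier points are recorded. This gives the lower bound, and settles the case of the first point. For any other $p$, let $y\prec p$ satisfy $d(p,y)=a(p)$. If $y$ is in the leaf reached by the query, then $\tilde a(p)=a(p)$. Otherwise, at some point the query moves from a node $X$ that contains $y$ to a child $X_j$ that does not. There are two cases.

If $y\notin R_j$, then $y\in R_i\cap B(x_i,\rho_i-w_i)\subseteq X_i$ for some $i<j$. So $f_i\preceq y\prec p$, and $d(p,f_i)$ is recorded. The query skipped $X_i$, so $d(p,x_i)>\rho_i$, which gives $a(p)>w_i$. By Lemma~\ref{lem:split}, $X_i$ has diameter at most $8\ell^2w_i$. Hence
\[
d(p,f_i)\leq a(p)+8\ell^2w_i\leq9\ell^2a(p).
\]

If $y\in R_j$, then $j\leq J$ and $d(y,x_j)>\rho_j+w_j$. The query chose $X_j$, so $d(p,x_j)\leq\rho_j$ and $f_j\prec p$. Thus $a(p)>w_j$, and the recorded value $d(p,f_j)$ is at most $2(\rho_j+w_j)\leq8\ell^2a(p)$.
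\end{proof}

\begin{theorem}\label{thm:estimate}
W.h.p., Algorithm~\ref{alg:estimate} takes $O(\lambda^2)$ rounds and $O(n)$ total memory, and returns thresholds with $0<t^-<r^*$, $t^+\geq2r^*$ and $t^+=40\ell^4t^-$.
\end{theorem}
\begin{proof}
Since $1\leq k<n$, the value $a^*$ is positive and finite. Lemma~\ref{lem:query} gives $a^*\leq u\leq9\ell^2a^*$. By Lemma~\ref{lem:order}, $t^-\leq9a^*/20<r^*$ and $t^+\geq2\ell^2a^*\geq2r^*$.

The queries descend while the tree is built. Each is stored with its current node, and keeps only its smallest recorded value. The points $f_j$ are found by coordinatewise minima, and are broadcast with the triples $(x_j,\rho_j,w_j)$.

We must check that a node does not receive too many queries. Suppose a query $p\in X$ moves to a child $X_j$ with $p\notin X_j$. Then $p\notin R_j$, so $p\in X_i\cap B(x_i,\rho_i)$ for some $i<j$. Since the query skipped $X_i$, we have $p=f_i$. This happens to at most $q^2$ queries in a split. By induction on the depth, a node $X$ receives at most $|X|+\ell q^2\leq|X|+m$ queries. There are $n$ queries in total, so they increase the memory bounds by a constant factor. By Theorem~\ref{thm:cover}(b), each leaf fits in one machine together with its queries. The value $u$ is found by sorting.
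\end{proof}

\section{A $2$-Approximation for $k$-Center in Doubling Metrics}\label{sec:main}
We look for a threshold at which the size of $I_t(P)$ drops from more than $k$ to at most $k$. This size need not be monotone in $t$, and the $\binom n2$ candidate thresholds cannot be listed in linear memory. Parametric search handles both difficulties.

\subsection{Algorithm}
Algorithm~\ref{alg:mis} uses $t$ only in tests of the form $d(x,y)\leq t$, where $x$ and $y$ are on the same machine. We divide these tests into $2g+1$ \textit{phases}. The first phase is line~\ref{line:small}, and includes all pairs inside each small leaf. Each iteration then has two phases, both taken over all large leaves together. One consists of the tests of line~\ref{line:filter}, and the other of all pairs inside the sets $Y$ in line~\ref{line:leader}.

For a fixed tree and fixed labels, the pairs tested in a phase are determined by the outcomes of the earlier phases. The output is determined by the outcomes of all phases.

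\begin{algorithm}[H]
\caption{$k$-Center}
\label{alg:main}
\begin{algorithmic}[1]
\Require{A point set $P$, an integer $k$}
\Ensure{A set of centers $C$, a radius $r$, a witness set $W$}
\State Run Algorithm~\ref{alg:estimate} to find $t^-$ and $t^+$.
\State Draw the labels $\pi$, and build a new cover tree with margin $h=\ell^4t^+$.
\For{$i=1,\ldots,2g+1$}
\State Run Algorithm~\ref{alg:mis} with threshold $t^-$ until phase $i$ starts, and save its state.
\State Let $E$ be the multiset of distances tested in phase $i$ from this state.
\While{$E$ has an element in the open interval $(t^-,t^+)$}
\State Draw $q$ independent uniform samples from these elements.
\State Compute $|I_t(P)|$ for all the sampled values $t$.
\State Sort the sampled values together with $t^-$ and $t^+$.
\State Replace $(t^-,t^+)$ by consecutive values $t<t'$ with $|I_t(P)|>k\geq|I_{t'}(P)|$.
\EndWhile
\EndFor
\State \Return $C=I_{t^+}(P)$, $r=t^+$, and a set $W$ of $k+1$ points of $I_{t^-}(P)$.
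\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:main}
Let $P$ be a set of $n$ points in a metric of doubling dimension at most $b$, where $b\geq1$. Let $1\leq k<n$ and $\lceil\log_2n\rceil^{130b}\leq m<n$. W.h.p., Algorithm~\ref{alg:main} returns at most $k$ centers that cover $P$ with radius $r$, and $k+1$ points whose pairwise distances are at least $r$. In particular, $r\leq2r^*$. The algorithm uses $O(\log_m^4n)$ rounds, $O(m)$ memory per machine, $O(n)$ total memory, and polynomial local time.
\end{theorem}
\begin{proof}
Assume the conclusions of Theorem~\ref{thm:estimate}, of Theorem~\ref{thm:cover} for the new tree, and of Lemma~\ref{lem:batch}. The initial interval $[t^-,t^+]$ is exactly the set of admissible thresholds. The interval only shrinks, so Lemma~\ref{lem:batch} applies to every call.

\textit{Approximation factor.} By Lemma~\ref{lem:pruning}, initially
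\begin{equation}\label{eq:invariant}
|I_{t^-}(P)|>k\geq|I_{t^+}(P)|.
\end{equation}
Whenever \eqref{eq:invariant} holds, the sorted list starts with a size above $k$ and ends with a size at most $k$. So the required consecutive values exist, and \eqref{eq:invariant} is maintained.

We claim that after iteration $i$ of the outer loop, all thresholds in $[t^-,t^+)$ give the same outcomes in phases $1,\ldots,i$. Suppose this holds for $i-1$. Then all thresholds of that interval test the same pairs in phase $i$, and the distances of these pairs form $E$. When the inner loop ends, each element of $E$ is at most $t^-$ or at least $t^+$. For every $t\in[t^-,t^+)$, its test is true in the first case and false in the second. This proves the claim.

At the end, therefore, $I_t(P)=I_{t^-}(P)$ for all $t\in[t^-,t^+)$. Any two points of this set are farther apart than every such $t$, so their distance is at least $t^+=r$. By \eqref{eq:invariant}, the set $W$ exists and $|C|\leq k$. The set $C$ is a maximal independent set of $G_r$, so it covers $P$ with radius $r$. Lemma~\ref{lem:pruning} applied to $W$ gives $r\leq2r^*$.

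\textit{Rounds and memory.} The multiset $E$ is never stored. Each machine can enumerate its own $O(m^2)$ elements of $E$ from its saved state, which takes $O(m)$ words. So $|E|=O(nm)$. To sample, each machine counts its elements in $(t^-,t^+)$, we compute prefix sums of the counts, and one machine broadcasts $q$ random positions. The elements at these positions are found by a second enumeration, then collected and broadcast. This takes $O(\lambda)$ rounds.

Suppose $N$ elements of $E$ lie in the open interval, and sort them, breaking ties arbitrarily. The elements in the next open interval form a consecutive block with no sampled element. A fixed block of $\lceil N\ell^2/q\rceil$ elements is missed by all samples with probability at most $e^{-\ell^2}$. So, except with probability $Ne^{-\ell^2}$, at most $N\ell^2/q\leq N/\sqrt q$ elements remain. Thus, w.h.p., every inner loop ends after $O(\lambda)$ iterations.

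There are $O(\lambda)$ outer iterations, and an inner iteration takes $O(\lambda^2)$ rounds by Lemma~\ref{lem:batch}. This gives $O(\lambda^4)$ rounds. At any time we store the leaves, one saved state, and one batched execution of Algorithm~\ref{alg:mis}, so the total memory is $O(n)$. Each local step takes time polynomial in $m$.
\end{proof}

\subsection{Coresets and Diversity}
In \textit{remote-edge diversity maximization}, a given number of points of $P$ must be chosen so that their smallest pairwise distance is as large as possible.

\begin{theorem}\label{thm:coreset}
Under the assumptions and within the bounds of Theorem~\ref{thm:main}, one can compute w.h.p.:
\begin{enumerate}
\item[(a)] a $2$-approximation for remote-edge diversity maximization with $k+1$ points;
\item[(b)] given $b$ and any $\epsilon\in(0,1]$, a subset of at most $(8/\epsilon)^bk$ points that covers $P$ with radius $\epsilon r^*$.
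\end{enumerate}
\end{theorem}
\begin{proof}
(a) Among any $k+1$ points, two are within distance $r$ of the same point of $C$. So the optimum is at most $2r$, and $W$ has value at least $r$.

(b) Let $k'=k\lfloor(8/\epsilon)^b\rfloor$. If $k'\geq n$, return $P$. Otherwise, by Lemma~\ref{lem:packing}, the optimal clusters split into at most $k'$ parts of diameter at most $\epsilon r^*/2$. So the optimal radius for $k'$ centers is at most $\epsilon r^*/2$. Run Algorithm~\ref{alg:main} with $k'$.
\end{proof}

The size in (b) does not depend on the number of machines, and the memory and rounds do not depend on $\epsilon$. Unlike a composable coreset, this coreset is built with communication between the machines.

\section{The Limits of the Approximation Factor and the Dimension}
When a coreset fits in one machine, unlimited local computation gives factor $1+\epsilon$ by exhaustive search \cite{source}. We show that this does not extend to large $k$.

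The \textit{one-versus-two cycles conjecture} concerns a graph that is given by its edges and is either one cycle of length $N$ or two cycles of length $N/2$. It states that for any constant $\delta>0$, polynomially many machines of memory $N^{1-\delta}$ cannot distinguish these cases w.h.p.\ in $o(\log N)$ rounds. It was used for geometric clustering in \cite{yv}.

\begin{theorem}\label{thm:cycle}
Assume this conjecture. For every constant $\sigma\in(0,1)$, there is a constant $b$ for which the following is impossible. An algorithm with polynomially many machines of memory $O(n^\sigma)$ and unlimited local computation runs in $o(\log n)$ rounds and, on every instance of doubling dimension at most $b$, finds $k$ centers of radius less than $2r^*$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
Choose an integer $D\geq4$ with $\sigma(1+\frac1{D-2})<1$. Given an instance of the cycle problem, let $M=\lceil N^{1/(D-2)}\rceil$. Place each vertex at an independent uniform point of the grid $\{1,\ldots,M\}^D$. Route each edge from its endpoint of smaller identifier to the other, by unit steps, correcting the coordinates in order. A route has at most $DM$ steps and does not repeat a grid point.

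If a route visits a given grid point while correcting coordinate $i$, then $D-1$ coordinates of its endpoints are prescribed. So it visits that grid point with probability at most $DM^{1-D}$. Any $3(D+1)$ edges include $D+1$ pairwise disjoint edges, and their routes are independent. Hence the probability that some grid point is on $3(D+1)$ routes is at most
\[
M^D(NDM^{1-D})^{D+1}\leq M^D(D/M)^{D+1}=o(1).
\]

Pick two distinct edges uniformly at random, and give them residues $1$ and $2$. All other edges have residue $0$. Replace an edge whose route has $s$ steps by a path whose length is in $\{s+1,s+2,s+3\}$ and equals its residue modulo $3$. Map the first $s+1$ vertices of the path along the route, and the remaining vertices to the end of the route. Call the new graph $H$ and the map $\varphi$. The number $n$ of vertices of $H$ is a multiple of $3$, and $N\leq n=O(NM)$. With probability $1-o(1)$, at most $12(D+1)$ vertices are mapped to each grid point. Define
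\[
d(x,y)=\max\bigl\{\|\varphi(x)-\varphi(y)\|_\infty,\ \min\{2,\operatorname{dist}_H(x,y)\}\bigr\}.
\]
This is a metric, since it is the maximum of a pseudometric and a metric. Neighbors in $H$ are at distance $1$, and all other pairs of distinct vertices are at distance at least $2$. A point is described in $O(D)$ words by its identifier, the identifiers of its two neighbors, and its grid point. Two descriptions determine the distance.

For $r<2$, a ball of radius $2r$ has at most $12(D+1)7^D$ points. For $r\geq2$, the image of such a ball is covered by $4^D$ cubes of side $r$, and the preimage of each cube has diameter at most $r$. So the doubling dimension is at most a constant $b=O(D)$.

Suppose the algorithm exists. Run it with $k=n/3$, stopping it if it exceeds its bounds. Accept if it returns a dominating set of $H$ with at most $k$ vertices. If there is one cycle, then $r^*=1$, and every solution of radius less than $2$ is a dominating set. So we accept with probability at least $2/3-o(1)$. If there are two cycles, the two special edges lie on different cycles with probability more than $1/2$. The cycles of $H$ then have lengths $n_1\equiv1$ and $n_2\equiv2 \pmod 3$. A dominating set needs $\lceil n_1/3\rceil+\lceil n_2/3\rceil=k+1$ vertices, so we accept with probability less than $1/2$.

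Each path has $O(\sqrt N)$ vertices, and $n^\sigma=N^{1-\Omega(1)}$. So the whole reduction runs on machines of memory $N^{1-\Omega(1)}$. The construction and the final test take $O(1)$ rounds by sorting. Running $O(\log N)$ independent copies in parallel distinguishes the two cases w.h.p.\ in $o(\log N)$ rounds, contrary to the conjecture.
\end{proof}

The second bound is unconditional, for algorithms that use the metric as an \textit{oracle}. This means that a point is only a name, and a distance can be read only by a machine that holds both points. Our algorithms are of this kind. The proof is the usual argument with a hidden pair. Bounds of the same form for hashing and tree embeddings are in \cite{bfoss}.

\begin{theorem}\label{thm:dimension}
Let $b\geq3$ and $\alpha\geq1$, and let $n\geq12$ be a multiple of $s=\lfloor2^b/3\rfloor$. An oracle algorithm on $O(n/m)$ machines of memory $O(m)$ that finds an $\alpha$-approximation for $k$-center in doubling dimension $b$, with probability at least $2/3$, needs $\Omega(2^b/m)$ rounds.
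\end{theorem}
\begin{proof}
Divide the points into groups $1,\ldots,n/s$ of size $s$. The distance is $1$ inside a group, and $|i-j|$ between groups $i\neq j$. Call this the base instance. Choose one of the $n(s-1)/2$ pairs inside groups uniformly at random, and reduce its distance to $1/(2\alpha)$. Both instances are metrics. For $r<1$, a ball of radius $2r$ has at most $3s$ points. For $r\geq1$, it is covered by three balls of radius $r$. So both have doubling dimension at most $b$.

Let $k=n-1$. In the modified instance, an $\alpha$-approximation must contain every point outside the chosen pair. Fix the random bits of a $T$-round algorithm, and run it on the base instance. It reads $O(Tnm)$ distances. We may assume that it always outputs at most $k$ points, so it omits some point $v$. If the chosen pair is not read and does not contain $v$, then the output on the modified instance is the same and is wrong. The success probability is therefore at most $O(Tm/s)+2/n$. This is at least $2/3$ only if $T=\Omega(s/m)$.
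\end{proof}

\section{Conclusions}
In doubling metrics, parametric pruning can be carried out with no loss in the radius, in a constant number of fully scalable rounds and linear total memory. Under the one-versus-two cycles conjecture, this determines the best constant-round factor for $k$-center in these metrics: $2$ is attained, and nothing smaller is.

Three questions are left open. For local memory $n^\sigma$, our bounds do not cover the dimensions between $\Theta(\sigma\log n/\log\log n)$ and $\sigma\log_2n$. We do not know whether $O(1/\sigma^4)$ rounds can be reduced to $O(1/\sigma)$. We also do not know whether a deterministic algorithm can reach factor $2$ with the same resources.

\end{document}
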